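# The Best Rate for Locating the Maximum of a Regression Function by Linear Functions of Concomitants under Normal Errors

Claude

*Autonomous unpublished manuscript*

The best-$r$-points average estimates the maximizer of a regression function by the mean of the design points with the $r$ largest responses. For normal errors, fixed $r$, and a peak of order $\rho$, Chen, Huang and Huang obtained the rate $(\log n)^{-1/(2\rho)}$, up to a power of $\log\log n$. We determine how much can be gained by giving arbitrary nonrandom weights to the ranks. Suppose that the errors are normal, the design is uniform on an interval, and the measure of the level sets near the peak follows a power law with a power remainder. Among weights whose absolute values sum to at most $\Lambda\ge1$, the minimax mean absolute error is then of exact order
$$\{\sqrt{\log n}\,\log(e\min(\Lambda,n))\}^{-1/\rho}.$$
Thus no choice of $r$ improves the exponent $1/(2\rho)$ in the worst case. An explicit alternating sum of best-$r$-points averages triples it, and no nonrandom weights do better. The weights of this sum depend only on $n$.

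*AMS subject classifications:* primary 62G05, 62G20, 62G30; secondary 62C20.

*Key words and phrases:* concomitants of order statistics, peak estimation, negative weights, analytic continuation, minimax lower bound.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y=\theta(X)+\varepsilon$. The design point $X$ lies in a bounded set $C\subset\mathbb R^d$, and the error $\varepsilon$ is independent of $X$. We wish to estimate the point $x_0$ at which $\theta$ is largest. Write $X_{[i:n]}$ for the design point with the $i$th smallest response. The best-$r$-points average of Changchien [5] is
$$\hat x_0(r)=r^{-1}\sum_{i=1}^r X_{[n-i+1:n]}.$$

Chen, Huang and Huang [6] studied this estimator for $d=1$ and fixed $r$, assuming that
$$c_4|x-x_0|^\rho\le\theta(x_0)-\theta(x)\le c_3|x-x_0|^\rho\qquad(x\in C).\tag{1}$$
For normal errors their Remark 1 gives the rate $(\log n)^{-1/(2\rho)}(\log\log n)^{1/\rho}$. Their simulations favored $r>1$, and they left open what happens when $r$ grows with $n$.

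We treat this question, for normal errors, as part of a larger one. The method uses the responses only to sort the design points, and then takes a fixed linear combination of the sorted list. The general estimator of this kind is
$$T_a=\sum_{i=1}^n a_iX_{[i:n]},\qquad \|a\|_1=\sum_{i=1}^n|a_i|,\tag{2}$$
where the $a_i$ are nonrandom and may depend on $n$.

For a uniform design on an interval, under (1) and a second-order condition on the level sets, we find the minimax rate of these estimators for every bound on $\|a\|_1$. Bounded $\|a\|_1$ gives the rate $(\log n)^{-1/(2\rho)}$. Unrestricted weights give $(\log n)^{-3/(2\rho)}$. The upper bounds also hold in higher dimensions and for unknown designs.

Statistics of the form (2) were studied by Yang [15], with an application to regression estimation. Negative rank weights appear in the evolution strategies of Arnold [2]. For noiseless observations, Meunier et al. [11] obtained rates for the best-$r$-points average with growing $r$. Dragomir, Portier and Priser [8] study positive weights based on the Laplace principle. The scale $(\log n)^{-1/2}$ also governs endpoint estimation by the largest of $n$ observations with normal errors; see Goldenshluger and Tsybakov [9] and Brunel, Klusowski and Yang [4]. We know of no earlier result that improves the exponent of [6] within (2), or that bounds the possible improvement.

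Estimators that smooth the responses over the design space attain polynomial rates; see Müller [12] and Akhavan, Gogolashvili and Tsybakov [1]. They are not of the form (2), and our lower bound shows that no choice of weights in (2) can match them.

Section 2 states the results, and Section 3 proves two lemmas on extrapolation. Section 4 explains the ideas and the limits of the results. The proofs of the two bounds are in Section 5.

## 2. The Main Results

Throughout, $\varepsilon$ is $N(0,\sigma^2)$ with $\sigma>0$, and $\rho\ge1$. Put
$$S=\sqrt{\log n},\qquad D=\theta(x_0)-\theta(X),\qquad H(t)=P(D\le t).$$
We call $D$ the *depth* of $X$. All constants in the following conditions are positive.

**Condition G.** $\theta(x_0)-\theta(x)\ge c_4|x-x_0|^\rho$ for all $x\in C$.

**Condition R.** $c_1t^\tau\le H(t)\le c_2t^\tau$ for $0\le t\le t_0$.

**Condition R\*.** Condition R holds, and for some $A\in[c_1,c_2]$,
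$$|H(t)-At^\tau|\le Lt^{\tau+\beta}\qquad(0\le t\le t_0).\tag{3}$$

Condition R is that of [6], except that we allow $\tau>1$.

**Example 1.** Let $\theta$ be continuous on a compact set $C$, with a unique maximizer $x_0$ in the interior. Let $X$ have a density that is positive and Hölder continuous near $x_0$. Suppose that, for some $b>0$,
$$\theta(x_0)-\theta(x_0+u)=D_*(u)\{1+O(|u|^b)\}\qquad(u\to0),$$
where $D_*$ is continuous, positive away from $0$, and positively homogeneous of degree $\rho$. Then Condition G holds. The level set $\{D\le t\}$ lies between two dilates of $\{D_*\le1\}$, centered at $x_0$, with factors $t^{1/\rho}\{1+O(t^{b/\rho})\}$. Hence Condition R\* holds with $\tau=d/\rho$. This covers asymmetric wedges ($\rho=1$) and $C^3$ peaks with a nonsingular Hessian ($\rho=2$).

We now define the estimator. For an integer $k\ge1$, a number $0<\alpha<1$, and $j=k+1,\dots,2k$, let
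$$r_j=\Big\lceil n^{\,1-\{1+(k/j)^\alpha\}^2/8}\Big\rceil,\qquad
w_j=(-1)^{j-k-1}\,k\binom{2k+j}{k}\binom{k-1}{j-k-1}e^{-\sqrt j}.\tag{4}$$
Put $W_k=\sum_jw_j$ and
$$\tilde x_0=W_k^{-1}\sum_{j=k+1}^{2k}w_j\,\hat x_0(r_j).$$
Lemma 1 gives an absolute constant $k_0$ such that $W_k\ge1/10$ for $k=1$ and for all $k\ge k_0$. For these $k$, the estimator $\tilde x_0$ has the form (2), with $\sum a_i=1$ and $\|a\|_1\le10\cdot64^k$. For $k=1$ it is a single best-$r$-points average.

**Theorem 1.** *Assume normal errors and Conditions G and R. Let $n\ge n_0$, and let $k=1$ or $k_0\le k\le(\log n)/20$.*

(a) *If Condition R\* holds and $\alpha=1-1/\log\log n$, then*
$$E|\tilde x_0-x_0|\le K\big(k\sqrt{\log n}\big)^{-1/\rho}.$$

(b) *Without Condition R\*, for every $0<\alpha\le\alpha_0$,*
$$E|\tilde x_0-x_0|\le K\big(k^\alpha\sqrt{\log n}\big)^{-1/\rho}.$$

*The positive constants $K$, $n_0$ and $\alpha_0$ depend only on $\sigma$, the diameter of $C$, and the constants in the conditions.*

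For the lower bound, let $X$ be uniform on $C=[-1,1]$. Fix any $0<c_4<c_3$ and $L,\beta>0$. Let $\Theta$ be the class of continuous functions that satisfy (1) and, for some $A$, satisfy (3) with $\tau=1/\rho$ and $t_0=c_4$. By (1), Conditions G and R hold uniformly on $\Theta$. For $1\le\Lambda\le\infty$, put
$$\mathcal E_n(\Lambda)=\big\{\sqrt{\log n}\,\log(e\min(\Lambda,n))\big\}^{-1/\rho}.$$

**Theorem 2.** *Assume normal errors and the uniform design on $[-1,1]$. There are $c>0$ and $n_0$, depending only on $\sigma$ and $\Theta$, such that the following hold for $n\ge n_0$.*

(a) *For every $1\le\Lambda\le\infty$ and all nonrandom weights with $\|a\|_1\le\Lambda$,*
$$\sup_{\theta\in\Theta}E|T_a-x_0|\ge c\,\mathcal E_n(\Lambda).$$

(b) *If $1\le\Lambda\le\exp\sqrt{\log n}$, the same bound holds when the weights are arbitrary measurable functions of $Y_1,\dots,Y_n$ with $\|a\|_1\le\Lambda$.*

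**Theorem 3.** *In the setting of Theorem 2, for large $n$ and uniformly in $1\le\Lambda\le\infty$,*
$$\inf_{\|a\|_1\le\Lambda}\ \sup_{\theta\in\Theta}E|T_a-x_0|\asymp\mathcal E_n(\Lambda),$$
*where the infimum is over nonrandom weights.*

*Proof.* The lower bound is Theorem 2(a). For the upper bound apply Theorem 1(a). Take $k=1$ if $\Lambda<10\cdot64^{k_0}$, and otherwise take $k=\lfloor\min\{\log_{64}(\Lambda/10),(\log n)/20\}\rfloor$. ∎

*Remark 1.* Take $\Lambda=1$. Over $\Theta$, the best rate of $\hat x_0(r)$ is exactly $(\log n)^{-1/(2\rho)}$, even if $r$ grows with $n$ or is chosen from the responses. The same lower bound applies to every convex combination of the design points with weights computed from the responses.

*Remark 2.* Take $k=\lfloor(\log n)/20\rfloor$ in Theorem 1(a). The rate is then $(\log n)^{-3/(2\rho)}$, the cube of the rate in Remark 1. The weights depend on $n$ alone, and only the best $\lceil n^{23/32}\rceil$ points are used. By Theorem 2(a), nonrandom weights cannot improve this rate over $\Theta$, even if they use all $n$ points and are chosen with knowledge of $\sigma$ and $\Theta$.

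*Remark 3.* With the same $k$, Theorem 1(b) improves the exponent of [6] without any further assumption on $\theta$. The size of this improvement depends on the constants in the conditions.

## 3. Two Extrapolation Lemmas

The first lemma bounds the effect of the weights (4) on an analytic function. Its proof uses a contour integral of a Blaschke product, as in Newman's work on Müntz polynomials [13].

**Lemma 1.** (a) *Let $f$ be analytic on $\operatorname{Re}\zeta>0$, with values in $\mathbb C^d$. If $|f(\zeta)|\le M|\zeta|^p$ for $\operatorname{Re}\zeta\ge1$, then $|\sum_jw_jf(j)|\le K_pM$, where $K_p$ depends only on $p$.*

(b) *We have $\sum_j|w_j|\le64^k$. There is a $k_0$ such that $W_k\ge1/10$ for $k=1$ and for $k\ge k_0$.*

*Proof.* Let $\Pi_k(\zeta)=\prod_{j=k+1}^{2k}(j+\zeta)/(j-\zeta)$. The residue of $\Pi_k(\zeta)e^{-\sqrt\zeta}$ at $j$ is
$$-2j\,e^{-\sqrt j}\prod_{i\ne j}\frac{i+j}{i-j}=-w_j.$$
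In the right half-plane $|e^{-\sqrt\zeta}|\le e^{-\sqrt{|\zeta|/2}}$. Closing the contour to the right therefore gives
$$\sum_jw_jf(j)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}f(\zeta)\,\Pi_k(\zeta)\,e^{-\sqrt\zeta}\,d\zeta.\tag{5}$$
On the line of integration, $|\Pi_k(\zeta)|\le\prod_j(j+1)/(j-1)\le4$. This proves (a).

From (4), $\sum|w_j|\le k\,2^{4k}2^{k-1}\le64^k$, and $W_1=4e^{-\sqrt2}>1/10$. For fixed $\zeta$ we have $\Pi_k(\zeta)\to4^\zeta$ as $k\to\infty$. Also, $e^{-\sqrt\zeta}$ is the Laplace transform of the density $(4\pi t^3)^{-1/2}e^{-1/(4t)}$ on $t>0$. Take $f=1$ in (5). By dominated convergence and Laplace inversion, $W_k$ tends to the value of this density at $t=\log4$, which exceeds $0.14$. ∎

The second lemma supplies the perturbation for the lower bound. It constructs a signed measure with vanishing moments, a device familiar from Lepski, Nemirovski and Spokoiny [10]. Here we also need the measure to have an exponentially small tail.

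**Lemma 2.** *For every integer $k\ge1$ and all $\delta,\tau>0$ there is an absolutely continuous function $\psi$ on $[0,\infty)$ with the following properties.*

(a) *$\psi(t)=(t/\delta)^\tau$ for $t\le\delta$, and $\psi(t)=0$ for $t\ge9k^2\delta$.*

(b) *For $t\ge\delta$, $|\psi(t)|\le3$, and $|\psi'(t)|\le9/t$ almost everywhere.*

(c) *For $t\ge3\delta$, $|\psi(t)|\le\exp\{-t/(24k\delta)\}$.*

(d) *For every smooth real function $f$,*
$$\Big|\int f\,d\psi\Big|\le(8k\delta)^{k+1}\max_{[0,9k^2\delta]}|f^{(k+1)}|.$$

*Proof.* Take the nodes $p_0=1$ and $p_j=4j^2$ for $1\le j\le k$. Let $\lambda_j=\prod_{i\ne j}p_i/(p_i-p_j)$ be the Lagrange coefficients for extrapolation to $0$, so that $\sum\lambda_j=1$. Wallis' product gives $0<\lambda_0\le\pi/2$. For $j\ge1$,
$$|\lambda_j|=\frac{2}{4j^2-1}\,\frac{(k!)^2}{(k-j)!\,(k+j)!}\le\frac{2}{4j^2-1}\,e^{-j^2/(2k)}.$$
Since $\sum_{j\ge1}2/(4j^2-1)=1$, we have $\sum_{j\ge0}|\lambda_j|<3$.

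Let $\xi$ have distribution function $(t/\delta)^\tau$ on $[0,\delta]$. Let $\xi'$ be independent of $\xi$ and uniform on $[\delta,2\delta]$. Define
$$\psi(t)=P(\xi\le t)-\sum_{j=0}^k\lambda_jP(\xi+p_j\xi'\le t).$$
Part (a) follows from $\delta\le\xi+p_j\xi'\le(1+8k^2)\delta$.

For $t\ge\delta$ we have $\psi(t)=\sum\lambda_jP(\xi+p_j\xi'>t)$. The variable $\xi+p_j\xi'$ is at most $3p_j\delta$, and its density is at most $1/(p_j\delta)$. Its density at $t$ is thus at most $3/t$, which gives (b). For $t\ge3\delta$, only indices $j\ge1$ with $12j^2\delta>t$ contribute to the sum, which gives (c).

Finally, $\int f\,d\psi=E\{f(\xi)-\sum\lambda_jf(\xi+p_j\xi')\}$. By the remainder formula for interpolation, its absolute value is at most
$$\frac{(2\delta)^{k+1}4^k(k!)^2}{(k+1)!}\max|f^{(k+1)}|.$$
This gives (d). ∎

## 4. Discussion

This section is heuristic and is not used in the proofs.

Take $\sigma=1$. The best fraction $e^{-s^2/2}$ of the design points resembles a sample from the design distribution tilted by $e^{s\theta(x)}$. Its mean lies within about $s^{-1/\rho}$ of $x_0$. A sample of size $n$ reaches only $s\le\sqrt{2\log n}$, which explains the rate in [6].

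However, this mean is an analytic function of $s$ in almost a half-plane, and on $[S/2,S]$ it can be estimated with polynomially small error. From $k$ values on this interval one can continue it to $s\approx kS$, at the cost of multiplying the errors by $e^{O(k)}$. We can therefore afford $k$ of order $\log n$. This balance between range and accuracy is well known in numerical analytic continuation; see Demanet and Townsend [7] and Trefethen [14].

For the lower bound, we slide the level sets of $-|x|^\rho$ without changing their lengths. This moves the peak and preserves the law of $Y$. With Lemma 2, the expectation of $T_a$ hardly moves. The difficulty is that for $k$ much larger than $S$, the construction calls for level sets of depth about $k/S$, and these do not exist under (1).

Lemma 3 overcomes this by using the nonlinear dependence of ranks on the law of $Y$. A product of normal densities is proportional to a normal density. As a result, higher derivatives of $ET_a$ in admissible directions control the weight that $T_a$ would give to depths that never occur. The deep part of the construction can then be discarded.

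The results have three limitations. First, both bounds use normality itself, and we make no claim for the other error laws in [6]. Second, if (3) is dropped from the definition of $\Theta$, we show only that the best exponent of $\log n$ lies in $(1/(2\rho),\,3/(2\rho)]$. Third, the weights (4) are large, and we do not suggest that $\tilde x_0$ is useful at moderate sample sizes.

## 5. Proofs of Theorems 1 and 2

The letter $K$ denotes constants that depend only on the quantities allowed in the theorem being proved. We always take $n$ large enough. The density and distribution function of $\varepsilon$ are $\phi$ and $\Phi$. We may take $\theta(x_0)=0$, so that $Y=\varepsilon-D$.

### 5.1. *The Upper Bound*

*Proof of Theorem 1.* Ranks are unchanged by rescaling $Y$, and the weights of $\tilde x_0$ sum to one. We may therefore assume $\sigma=1$ and $x_0=0$. Let $H_1(t)=E\{X1(D\le t)\}$, and define the entire functions
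$$Q(y)=\int_0^\infty e^{-yt-t^2/2}H(t)\,dt,\qquad Q_1(y)=\int_0^\infty e^{-yt-t^2/2}H_1(t)\,dt.$$
For real $y$, Fubini's theorem gives
$$P(Y>y)=\phi(y)Q(y),\qquad E(X\mid Y>y)=Q_1(y)/Q(y).\tag{6}$$
By Conditions R and G, $H(t)\le Kt^\tau$ and $|H_1(t)|\le Kt^{\tau+1/\rho}$ for all $t\ge0$. Hence
$$|Q_1(y)|\le K(\operatorname{Re}y)^{-\tau-1-1/\rho}\qquad(\operatorname{Re}y>0).\tag{7}$$

*Step 1: a region without zeros.* Let
$$\Omega=\{y:\operatorname{Re}y>S/4,\ |\operatorname{Im}y|<\gamma\operatorname{Re}y\},$$
where $\gamma=\log\log n$ in case (a), and $\gamma$ is a small constant in case (b). We claim that $Q$ has an analytic logarithm on $\Omega$, real on the real axis, with
$$\big|\log Q(y)+(\tau+1)\log|y|\big|\le K.\tag{8}$$

In case (a) we may assume $\beta\le1$. Then $|e^{-t^2/2}H(t)-At^\tau|\le Kt^{\tau+\beta}$ for all $t\ge0$. On $\Omega$ it follows that
$$|y^{\tau+1}Q(y)-A\Gamma(\tau+1)|\le K|y|^{\tau+1}(\operatorname{Re}y)^{-\tau-1-\beta}\le K\gamma^{\tau+1}S^{-\beta}\to0.$$
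This gives (8).

In case (b), write $x=\operatorname{Re}y$. Condition R gives $Q(x)\asymp x^{-\tau-1}$. For small $\gamma$,
$$|Q(y)-Q(x)|\le K|\operatorname{Im}y|\,x^{-\tau-2}\le Q(x)/2,$$
and (8) follows again. Define $\alpha_0\in(0,1)$ by $\tan(\alpha_0\pi/2)=\gamma/2$.

*Step 2: complex quantiles.* For $\operatorname{Re}\zeta>0$ put
$$s=s(\zeta)=\tfrac12S\{1+(k/\zeta)^\alpha\}.$$
Then $\operatorname{Re}s\ge S/2$ and $|\arg s|\le\alpha|\arg\zeta|$. In both cases $\tan(\alpha\pi/2)\le2\gamma/\pi$, so the disc $|y-s|\le1$ lies in $\Omega$. Consider the equation
$$y^2-s^2=2\log Q(y)-\log(2\pi).\tag{9}$$
On the boundary of the disc, the left side has modulus at least $2|s|-1$. By (8), the right side has modulus at most $K\log|s|$. Rouché's theorem shows that (9) has exactly one root $y(\zeta)$ in the disc. The root is simple, and so it is analytic in $\zeta$. For real $\zeta$ it is real, by uniqueness, and (6) gives $P\{Y>y(\zeta)\}=e^{-s(\zeta)^2/2}$.

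Set $b(\zeta)=Q_1(y(\zeta))/Q(y(\zeta))$. By (7) and (8),
$$|b(\zeta)|\le K|s|^{-1/\rho}\big(|s|/\operatorname{Re}s\big)^{\tau+1+1/\rho}.$$
If $\operatorname{Re}\zeta\ge1$, then $\operatorname{Re}s/|s|\ge\cos(\arg\zeta)\ge1/|\zeta|$ and $|s|\ge Sk^\alpha/(2|\zeta|)$. Thus
$$|b(\zeta)|\le K(Sk^\alpha)^{-1/\rho}|\zeta|^{\tau+1+2/\rho}.$$
Lemma 1(a) now yields
$$\Big|\sum_jw_jb(j)\Big|\le K(Sk^\alpha)^{-1/\rho}.\tag{10}$$

*Step 3: sampling error.* Let $u_j=e^{-s(j)^2/2}$. Then $r_j=\lceil nu_j\rceil$ and $nu_j\ge\sqrt n$. The number $N_j$ of responses above $y(j)$ is binomial with mean $nu_j$. The sums $r_j\hat x_0(r_j)$ and $\sum_iX_i1\{Y_i>y(j)\}$ differ by $|N_j-r_j|$ bounded terms. The second sum has mean $nu_jb(j)$ and total variance at most $Knu_j$. Therefore
$$E|\hat x_0(r_j)-b(j)|\le K(nu_j)^{-1/2}\le Kn^{-1/4}.$$
Together with (10) and Lemma 1(b), this gives
$$E|\tilde x_0|\le K(Sk^\alpha)^{-1/\rho}+K\,64^kn^{-1/4}.$$
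The last term is at most $Kn^{-1/25}$ and is absorbed by the first. This proves (b). In case (a), $k^{1-\alpha}\le(\log n)^{1/\log\log n}=e$, which proves (a). ∎

### 5.2. *Reduction of the Lower Bound to the Bias*

Dividing $Y$ by a constant changes only $\sigma$ and the constants of $\Theta$. We may thus assume $c_4<1<c_3$. Put $\tau=1/\rho$ and $\theta_0(x)=-|x|^\rho$. Then $\theta_0\in\Theta$, and its depth distribution is $H_0(t)=t^\tau$ on $[0,1]$.

Let $G$ and $g$ be the distribution function and density of $Y$ under $\theta_0$, so that $g(y)=\int\phi(y+t)\,dH_0(t)$. Choose $K_0$ so that $G(-K_0S)\le n^{-3}$ and $1-G(K_0S)\le n^{-3}$. Restricting the integral for $g$ to $t\le1/S$ gives
$$\phi(y)\le KS^\tau g(y)\qquad(|y|\le K_0S).\tag{11}$$

In this subsection and the next, the weights are nonrandom. We may assume that
$$\sup_{\theta\in\Theta}E|T_a-x_0|\le1,\tag{12}$$
since otherwise Theorem 2(a) is trivial. Under $\theta_0$, the signs of the $X_j$ are independent and symmetric given all the $|X_j|$ and $Y_j$. Jensen's inequality gives
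$$1\ge E|T_a|\ge|a_i|\,E\min_j|X_j|=|a_i|/(n+1).$$
Hence $\|a\|_1\le n(n+1)$.

Let $G_\theta$ be the distribution function of $Y$ under $\theta$. Conditioning on one observation shows that $ET_a=E\{XJ_0(G_\theta(Y))\}$, where
$$J_0(u)=n\sum_{i=1}^na_i\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}.$$
On $[0,1]$ we have $|J_0|\le n(n+1)$ and $\int|J_0|\le\|a\|_1$. Let $J$ be the product of $J_0$ and a smooth function with values in $[0,1]$ that equals one on $[2n^{-3},1-2n^{-3}]$ and vanishes outside $[n^{-3},1-n^{-3}]$. Define
$$\Psi(\theta)=E\{XJ(G_\theta(Y))\}=\int J\big(E\Phi(y+D)\big)\,E\{X\phi(y+D)\}\,dy.\tag{13}$$
Since $G_\theta(Y)$ is uniform, and by (12),
$$|\Psi(\theta)-ET_a|\le8/n,\qquad|\Psi(\theta)|\le3\qquad(\theta\in\Theta).\tag{14}$$

### 5.3. *The Weight Given to Large Depths*

For integers $l\ge0$, define
$$V_l(t)=\int J^{(l)}(G(y))\,\phi\Big(y+\frac t{l+1}\Big)^{l+1}dy,$$
$$B_l(z,z')=\int J^{(l)}(G(y))\,\phi(y+z)^l\phi(y+z')\,dy.$$
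Completing the square gives
$$B_l(z,z')=V_l(lz+z')\exp\Big\{-\frac{l(z-z')^2}{2(l+1)\sigma^2}\Big\}.\tag{15}$$

**Lemma 3.** *Under (12), there is a constant $K_1$, depending only on $\sigma$ and $\Theta$, such that $|V_0'(t)|\le e^{K_1St}$ for $1/2\le t\le S$.*

*Proof.* Fix $0<\kappa\le1$ with $1+\kappa<c_3$, and let $I=[1/2,1+\kappa]$. The first three steps show that
$$|\partial_{z'}B_l(z,z')|\le e^{KS(l+1)}\qquad(z,z'\in I,\ 0\le l\le S^2).\tag{16}$$

*Step 1: a family of perturbations.* For $z\in I$, let $U_z$ be the interval of length $q$ with right endpoint $\min(z,1)^\tau$. Choose the constant $q>0$ so small that, for all $z\in I$, we have $U_z\subset[1/4,1]$ and
$$c_4x^\rho\le t\le c_3x^\rho\qquad(x\in U_z,\ z\le t\le z+q).$$
Fix $z,z'\in I$. Let $\nu=e^{-K_2S}$, where $K_2$ will be chosen in Step 2, and let $v\in[0,\nu]^5$. Given $X=x$, let the depth $D$ be random, equal to

- $z$ with probability $v_11(|x|\in U_z)$;
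- $z+v_4$ with probability $v_21(|x|\in U_z)$;
- $z'+v_5$ with probability $v_31(x\in U_{z'})$;
- $z'$ with probability $v_31(-x\in U_{z'})$;
- $|x|^\rho$ otherwise.

Let $\Psi(v)$ be the integral in (13) for this law of $(X,D)$.

This law is a weak limit of laws arising from members of $\Theta$. To see this, cut $[-1,1]$ into short cells on which the five probabilities are constant, and divide each cell in these proportions. On a piece assigned the constant depth $t$, use the depth $|x|^\rho+\omega(x)(t-|x|^\rho)$. Here $\omega$ is continuous with values in $[0,1]$, vanishes at the ends of the piece, and equals one on all but a vanishing fraction of it.

The resulting functions are continuous and satisfy (1). Their depth distributions differ from $H_0$ by at most $3\nu$, and agree with $H_0$ below $c_44^{-\rho}$. They therefore satisfy (3) for large $n$. By (14) and dominated convergence,
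$$|\Psi(v)|\le3\qquad(v\in[0,\nu]^5).\tag{17}$$

Write $\pm U=U\cup(-U)$, and let $\Delta(U,t)$ be the function
$$y\mapsto E[\{\Phi(y+t)-\Phi(y+|X|^\rho)\}1(X\in U)].$$
Then $\Psi(v)=\int J(G_v(y))N_v(y)\,dy$, where
$$G_v=G+v_1\Delta(\pm U_z,z)+v_2\Delta(\pm U_z,z+v_4)+v_3\{\Delta(U_{z'},z'+v_5)+\Delta(-U_{z'},z')\},$$
$$N_v(y)=v_3\,\bar x\,\{\phi(y+z'+v_5)-\phi(y+z')\},$$
and $\bar x=E\{X1(X\in U_{z'})\}\ge q/8$. Both $G_v(y)$ and $N_v(y)$ are entire in $(y,v)$.

*Step 2: analytic extension.* Fix a real $y_0$ with $|y_0|\le K_0S$. Take $\epsilon=1/(KS)\le1$, with $K$ so large that $|g(y)/g(y_0)-1|\le1/4$ on the complex disc $|y-y_0|\le\epsilon$. This is possible because the same bound can be arranged for $\phi(y+t)/\phi(y_0+t)$, uniformly in $t\in[0,1]$.

By (11), $|\phi(y_0+u)|\le e^{KS}g(y_0)$ for complex $u$ with $|u|\le5$. So on the disc, for complex $v$ with all $|v_i|\le4\nu$,
$$|G_v-G|+|G_v'-g|+|N_v|\le\nu e^{KS}g(y_0)\le\epsilon g(y_0)/4,$$
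provided $K_2$ is large enough. On the boundary of the disc it follows that
$$|G_v(y)-G(y_0)-g(y_0)(y-y_0)|\le\epsilon g(y_0)/2.$$
By Rouché's theorem, the equation $G_v(y)=G(y_0)$ has exactly one root $y(v,y_0)$ in the disc. This root is analytic in $v$. At the root, $|G_v'|\ge g(y_0)/2$, and hence $|N_v/G_v'|\le1$.

For $v\in[0,\nu]^5$ the root is real and equals $G_v^{-1}(G(y_0))$. A change of variables gives
$$\Psi(v)=\int_{|y_0|\le K_0S}J(G(y_0))\,g(y_0)\,\frac{N_v}{G_v'}\big(y(v,y_0)\big)\,dy_0.$$
Thus $\Psi$ extends analytically to the polydisc $|v_i|<4\nu$, where it is bounded by $\int|J|\le n(n+1)$.

*Step 3: derivatives at the origin.* Let $m=\lceil3\log n\rceil$. Let $P_m$ be the part of the Taylor series of $\Psi$ that has degree at most $m$ in each variable. Cauchy's estimates give $|\Psi-P_m|\le6n(n+1)4^{-m}\le1$ on $[0,\nu]^5$. By (17), $|P_m|\le4$ there.

Markov's inequality [3, Chapter 5] states that a real polynomial $p$ of degree at most $m$ satisfies $\max_{[0,\nu]}|p'|\le(2m^2/\nu)\max_{[0,\nu]}|p|$. Apply it in one variable at a time. Every partial derivative of $\Psi$ at $0$ of total order $j\le m$ is then at most $4(2m^2/\nu)^j$ in absolute value.

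On the other hand, differentiating $\int J(G_v)N_v\,dy$ gives
$$\partial_{v_5}\partial_{v_4}^{\,l}(\partial_{v_2}-\partial_{v_1})^l\partial_{v_3}\Psi(0)=\bar x\,q^l\,l!\;\partial_{z'}B_l(z,z').$$
Since $2l+2\le m$ for $l\le S^2$, this proves (16).

*Step 4: bounds for $V_l$.* Taking $z'=z$ in (16) and using (15), we obtain
$$|V_l'|\le e^{KS(l+1)}\quad\text{on }(l+1)I\qquad(0\le l\le S^2).\tag{18}$$
For $l\ge1$, put $t_1=(l+1)/2$ and $t_2=(l+2)/2$. Both points lie in $(l+1)I$. By (15),
$$B_l(\tfrac12,1)-B_l(\tfrac12,\tfrac12)=\omega_lV_l(t_2)-V_l(t_1),\qquad0<\omega_l\le e^{-1/(16\sigma^2)}.$$
This difference is bounded by (16), and $V_l(t_2)-V_l(t_1)$ is bounded by (18). Subtracting gives a bound for $(1-\omega_l)V_l(t_2)$. Using (18) again, we get, with a larger $K$,
$$|V_l|\le e^{KS(l+1)}\quad\text{on }(l+1)I\qquad(1\le l\le S^2).\tag{19}$$

*Step 5: descent from $V_l$ to $V_0$.* Integration by parts in $y$, with $g(y)=\int\phi(y+s)\,dH_0(s)$, gives
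$$V_l'(u)=-\frac1{l+1}\int_0^1B_{l+1}\Big(\frac u{l+1},s\Big)\,dH_0(s).$$
By (15), for every real $u$,
$$|V_l'(u)|\le\max_{0\le s\le1}|V_{l+1}(u+s)|.\tag{20}$$

For $1/2\le t\le1$ the lemma follows from (18). For $1\le t\le S$, put $p=\lceil t/\kappa\rceil\le S^2$ and
$$M_l=\max\{|V_l(u)|:(l+1)/2\le u\le l+1+t\}\qquad(1\le l\le p).$$
Since $t\le\kappa(p+1)$, (19) gives $M_p\le e^{KS(p+1)}$. For $0\le l<p$, (20) gives $|V_l'|\le M_{l+1}$ on $[l+1,\,l+1+t]$. With (19), it follows that
$$M_l\le e^{KS(l+1)}+tM_{l+1}\qquad(1\le l<p).$$
Hence $|V_0'(t)|\le M_1\le(1+S)^pe^{KS(p+1)}\le e^{K_1St}$. ∎

### 5.4. *A Displaced Peak*

*Proof of Theorem 2.* In part (a), Section 5.2 allows us to replace $\Lambda$ by $\min\{\Lambda,n(n+1)\}$. This does not change $\mathcal E_n(\Lambda)$. In both parts, set
$$k=\lceil\log(e\Lambda)\rceil,\qquad\delta=\frac\eta{kS},\qquad h=\eta\,\delta^\tau.$$
Here $0<\eta\le1/36$ is a small constant, and the constants $K$ below do not depend on it. We have $k\le3S^2$, so $9k^2\delta=9\eta k/S\le S$. For fixed $\eta$ we also have $h\asymp\mathcal E_n(\Lambda)$. It suffices to find $\theta_1\in\Theta$ under which $E|T_a-x_0|\ge h/4$.

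Let $\psi$ be given by Lemma 2. Let $\chi$ equal one on $[0,1/2]$, vanish on $[1,\infty)$, and be linear in between. Define
$$\mu(u)=\frac{h\delta^\tau\psi(u^\rho)\chi(u^\rho)}u\quad(0<u\le1),\qquad\mu(0)=h.$$
Then $\mu=h$ on $[0,\delta^\tau]$ and $\mu(1)=0$. For almost every $u>\delta^\tau$, Lemma 2(b) gives
$$|\mu'(u)|\le18\rho\,h\delta^\tau/u^2\le18\rho\eta.$$
For small $\eta$, the map $x(u)=u+\mu(|u|)$ is therefore an increasing homeomorphism of $[-1,1]$. Define $\theta_1$ by
$$\theta_1(x(u))=-|u|^\rho.$$
Its maximizer is $x_0=h$. The ratio $|x(u)-h|/|u|$ lies within $18\rho\eta$ of one, so (1) holds for small $\eta$.

The set of points of depth at most $u^\rho$ is the interval $[\mu(u)-u,\mu(u)+u]$. Hence $\theta_1$ has depth distribution $H_0$. In particular, $\theta_1\in\Theta$ and $G_{\theta_1}=G$. Moreover,
$$E\{X1(D\le t)\}=h\delta^\tau\psi(t)\chi(t)\qquad(t\ge0).\tag{21}$$

We next apply Lemma 2(d) to $f(t)=\phi(y+t)$. The Hermite polynomials satisfy $\mathrm{He}_j(x)=E(x+iZ)^j$, with $Z$ standard normal. Hence
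$$|\phi^{(j)}(x)|\le\{K(|x|+\sqrt j)\}^j\phi(x).$$
For $|y|\le K_0S$ and $0\le t\le9k^2\delta$, we have $\phi(y+t)\le e^{KSt}\phi(y)\le K^k\phi(y)$. By (11),
$$|\phi^{(k+1)}(y+t)|\le(KS)^{k+1}S^\tau g(y).$$
Since $\delta S\le1$, it follows for small $\eta$ that
$$\delta^\tau\Big|\int\phi(y+t)\,d\psi(t)\Big|\le(K\eta)^{k+1}g(y)\le\frac{g(y)}{4\Lambda}\qquad(|y|\le K_0S).\tag{22}$$

*Part* (a). By (13), (21) and integration by parts,
$$\Psi(\theta_1)=h\delta^\tau\int V_0\,d(\psi\chi)=h\delta^\tau\int V_0\,d\psi+h\delta^\tau\int_{1/2}^SV_0'(t)\,\psi(t)\{1-\chi(t)\}\,dt.$$
The first term is at most $h/4$ in absolute value, by (22) and $\int|J|\le\Lambda$. By Lemma 3 and Lemma 2(c), the second is at most
$$h\int_{1/2}^\infty\exp\Big\{K_1St-\frac{St}{24\eta}\Big\}\,dt\le\frac h4$$
in absolute value, provided $1/(24\eta)\ge K_1+1$. Now (14) gives, under $\theta_1$,
$$E|T_a-x_0|\ge h-|ET_a|\ge h/2-8/n\ge h/4.$$

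*Part* (b). Here $k\le2S$, so $9k^2\delta\le18\eta\le1/2$ and $\psi\chi=\psi$. By (21) and (22), under $\theta_1$,
$$|E(X\mid Y=y)|\le\frac h{4\Lambda}\qquad(|y|\le K_0S).$$
The probability that some $|Y_i|$ exceeds $K_0S$ is at most $2n^{-2}$. Conditioning on $Y_1,\dots,Y_n$ fixes the weights and gives
$$|ET_a|\le h/4+2\Lambda n^{-2}\le h/2.$$
Hence $E|T_a-x_0|\ge h/2$. ∎
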